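Claude

*Autonomous unpublished manuscript*

RESEARCH ARTICLE

# Universality of minimax solutions for two i.i.d. random coefficients

Dupačová asked how far the stability analysis of minimax stochastic programs extends to functionals that are nonconvex in the probability distribution. We answer this question for a basic model: a two-stage linear program with rational data and decisions in a cube, whose random input consists of two i.i.d. scalars with prescribed first and second moments. On a compact rational rectangle in the interior of the moment space, a point-to-set mapping is the minimax solution mapping of such a program if and only if it has nonempty convex values and an effectively closed graph. Apart from computability, upper semicontinuity is therefore the only general stability property of the solutions.

Solutions based on sample moments are consistent. However, for every computable monotone rate there is a program with unique solutions that converge more slowly, under every absolutely continuous true distribution with moments inside the rectangle. We also prove that no general algorithm approximates a minimax solution. For mean 0 and variance 1 on the real line, with data coded in binary, it is NEXP-complete to distinguish a minimax bound of at least 0 from one of at most −1.

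## 1. Introduction

Since the work of Scarf [16], decisions under incomplete distributional information have been based on the worst expectation over a moment class. When the objective is linear or convex in the distribution $P$, this maximization can be restricted to distributions with a few atoms. Dupačová [4] studied how the results depend on the prescribed moments. She established upper semicontinuity of the minimax solutions and their consistency for estimated moments, and noted that asymptotic normality needs further assumptions. She left open under which general assumptions the approach applies to functionals nonconvex in $P$.

Such functionals appear as soon as the same unknown distribution governs two independent periods or customers. Let $\omega,\omega'$ be independent real random variables with a common distribution $P$, and consider

$$\min_{x\in\mathcal X}U(x,y),\qquad U(x,y):=\sup_{P\in\mathcal P_y}F(x,P),\qquad F(x,P):=E_{P\otimes P}f(x,\omega,\omega'),\tag{1}$$

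where

$$\mathcal P_y=\{P:\ P(\Omega)=1,\ E_P\omega=y_1,\ E_P\omega^2=y_2\}.\tag{2}$$

We call $f$ a *recourse cost* if it is a finite maximum

$$f(x,z,z')=\max_h\{a_h(x)+b_h(x)z+b'_h(x)z'\}\tag{3}$$

in which $a_h,b_h,b'_h$ are affine functions with rational coefficients. This is the optimal value of a second-stage linear program with fixed complete recourse. It is convex in $x$ and convex in $(z,z')$, and $F$ is quadratic in $P$.

Neighbouring models are well understood.

- If only the mean and a compact interval $\Omega$ are given, the Edmundson–Madansky distribution is the worst case for all costs (3); cf. [4].
- If $\omega,\omega'$ may have different distributions in $\mathcal P_y$, Hoeffding's reduction [6] gives a finite-dimensional problem.
- A finite reduction also exists for polynomials in finitely many moments [9]. For distorted utilities see [10].

The identically distributed case goes back to Plackett [13] and to Hoeffding and Shrikhande [7], who treated particular integrands. Kharitenko et al. [8] give convex relaxations for its Wasserstein counterpart. For objectives linear in $P$, the stability results of [4] were developed further in [18, 20], and NP-hardness is known when the dimension of the random vector is part of the input [2]. We are not aware of an earlier converse to these stability theorems.

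Our main result describes all mappings $y\mapsto\mathcal X^*(y):=\arg\min_{x\in\mathcal X}U(x,y)$ that arise in (1)–(3), for $\mathcal X$ a cube and $y$ in a compact rational rectangle of interior moment values. They are exactly the mappings with nonempty convex values and effectively closed graph. In particular, every computable continuous function from the rectangle to the cube is the unique minimax solution of some program. This is proved in Section 2. Section 3 treats estimated moments, and Section 4 treats computation.

The proof uses several existing ideas. One is the energy inner product [19], together with the fact that the uniform distribution maximizes $E|\omega-\omega'|$ for a given variance [13]. Another is the generation of self-similar functions by weighted automata [3]. Hilbert's tenth problem was used for positivity questions on such automata in [15] and on graph densities in [5]. The new steps are an exact representation of quadratic problems in measures by convex recourse costs, and its use to prescribe the dependence of the solutions on the moments.

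## 2. Independent copies under moment conditions

### 2.1. *Basic assumptions and general properties*

**Assumption 2.1**

- $\mathcal X=[-1,1]^n$.
- $\Omega\subseteq\mathbb R$ is a nondegenerate closed interval with rational or infinite endpoints.
- $\mathcal Y_0$ is a compact rectangle with rational vertices, possibly degenerate, contained in the interior of $\mathcal Y:=\operatorname{conv}\{(z,z^2):z\in\Omega\}$.

This assumption is in force throughout. We use three published results.

- *Richter's theorem* [17, Theorem 8.1]. The expectations of $k$ integrable functions under a distribution on $\Omega$ are reproduced by a distribution on $\Omega$ with at most $k+1$ atoms.
- *Tarski's theorem* [1]. First-order formulas over the ordered field of reals define semialgebraic sets, and sentences with rational coefficients are decidable.
- *The Davis–Putnam–Robinson–Matiyasevich theorem* [11]. From an algorithm listing a set $S\subseteq\mathbb N^k$ one can compute an integer polynomial $D$ such that $a\in S$ if and only if $D(a,b)=0$ for some tuple $b$ of nonnegative integers.

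**Definition 2.2:** A set $\mathcal G\subseteq\mathcal X\times\mathcal Y_0$ is *effectively closed* if it is obtained from $\mathcal X\times\mathcal Y_0$ by removing a family of open rational boxes listed by an algorithm. The family may be empty, finite or infinite.

An example is the graph of a computable continuous function, that is, of a function which an algorithm approximates uniformly, to any requested accuracy, by rational piecewise linear functions.

We first record the properties that survive without convexity in $P$. The mixing argument in the proof is standard; cf. [18, 20].

**Proposition 2.3:** *For every recourse cost, $U$ is Lipschitz continuous on $\mathcal X\times\mathcal Y_0$. The mapping $\mathcal X^*$ on $\mathcal Y_0$ has nonempty convex values and an effectively closed graph. In particular, it is upper semicontinuous.*

**Proof:** Convexity and Lipschitz continuity in $x$ follow from (3) and the bound on the second moments.

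Let the closed $\gamma$-neighbourhood of $\mathcal Y_0$ lie in $\mathcal Y$. For $y,y'\in\mathcal Y_0$ with $t:=|y'-y|/\gamma\in(0,1]$, choose $P''$ with moments $y+(y'-y)/t$. If $P\in\mathcal P_y$, then $(1-t)P+tP''\in\mathcal P_{y'}$. Since $f$ grows at most linearly, this changes $F$ by $O(t)$, uniformly in $x$ and $P$. Hence $U$ is Lipschitz continuous, and the sets $\mathcal X^*(y)$ are nonempty and convex.

Let $[z]_k$ be $z$ clipped to $[-k,k]$ and rounded towards zero to a multiple of $1/k$. Then $E_P|\omega-[\omega]_k|\le(1+y_2)/k$. Replacing $f$ by $f(x,[z]_k,[z']_k)$ gives a function $U_k$ with $|U_k-U|\le C/k$, where $C$ is a computable integer. The modified objective depends on the probabilities of finitely many intervals. By Richter's theorem, $U_k$ has a first-order definition that can be computed from $k$.

List the rational open boxes for which there is a $k$ such that every point $(x,y)\in\mathcal X\times\mathcal Y_0$ of the box satisfies

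$$U_k(x,y)>U_k(x',y)+2C/k\quad\text{for some }x'\in\mathcal X.$$

This is possible by Tarski's theorem. The listed boxes miss the graph of $\mathcal X^*$, and by continuity of $U$ they cover its complement. □

*Remark 1:* Suppose that $f$ does not depend on $z'$, or that $\omega$ and $\omega'$ may have different distributions in $\mathcal P_y$. Richter's theorem, applied to one distribution at a time, leaves four atoms in each. The mapping $\mathcal X^*$ is then semialgebraic. If it is single-valued on $\mathcal Y_0$, it is Hölder continuous and piecewise analytic.

### 2.2. *Stability with respect to prescribed moments*

**Theorem 2.4:** *Under Assumption 2.1, let $\mathcal G\subseteq\mathcal X\times\mathcal Y_0$ be effectively closed, with convex, possibly empty, sections $\{x:(x,y)\in\mathcal G\}$. From an algorithm describing $\mathcal G$ one can compute a recourse cost $f$ and a rational $\Lambda>0$ such that on $\mathcal X\times\mathcal Y_0$*

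$$U(x,y)\ge\Lambda y_2,\qquad\text{with equality if and only if }(x,y)\in\mathcal G.$$

Together with Proposition 2.3, this gives the characterization.

**Corollary 2.5:** *Under Assumption 2.1, a point-to-set mapping from $\mathcal Y_0$ to $\mathcal X$ is the minimax solution mapping of (1)–(2) for some recourse cost if and only if it has nonempty convex values and an effectively closed graph.*

The proof has two parts. We first show that problem (1) can represent quadratic problems whose unknowns are several measures on an interval. We then construct a quadratic problem which checks infinitely many inequalities describing $\mathcal G$.

#### 2.2.1. *The energy norm*

Let $I=[-1,1]$ and let $\lambda$ be the uniform probability distribution on $I$. A *substitution* is a map $Tt=\alpha_Tt+\alpha'_T$ with rational coefficients, $\alpha_T\ne0$ and $T(I)\subseteq I$. We write $T\sigma$ for the image of a measure $\sigma$, and $\check\sigma$ for its image under $t\mapsto-t$. A measure is *symmetric* if $\sigma=\check\sigma$.

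For $R\ge1$ put $J=[-R,R]$. Every substitution maps $J$ into itself. For finite signed measures on $J$ define

$$\langle\sigma,\sigma'\rangle=\iint(2R-|s-t|)\,\sigma(ds)\,\sigma'(dt).\tag{4}$$

Put $H_\sigma(t)=\int\operatorname{sgn}(t-s)\,\sigma(ds)$. Since $\int_J\operatorname{sgn}(t-s)\operatorname{sgn}(t-s')\,dt=2R-2|s-s'|$, we have

$$\|\sigma\|^2:=\langle\sigma,\sigma\rangle=R\,\sigma(J)^2+\tfrac12\int_JH_\sigma(t)^2\,dt.\tag{5}$$

Thus (4) is an inner product. Moreover, $\|T\sigma\|^2=|\alpha_T|\,\|\sigma\|^2+2(1-|\alpha_T|)R\,\sigma(J)^2$. Therefore

$$|\sigma(J)|\le\|\sigma\|,\qquad\|T\sigma\|\le\sqrt2\,\|\sigma\|,\qquad\|T\sigma\|^2=|\alpha_T|\,\|\sigma\|^2\ \text{ if }\sigma(J)=0.\tag{6}$$

A Lipschitz function $\chi$ satisfies $2\chi(s)=\chi(R)+\chi(-R)-\int_J\chi'(t)\operatorname{sgn}(t-s)\,dt$ on $J$. By (5) and the Cauchy–Schwarz inequality,

$$\Big|\int\chi\,d\sigma\Big|\le\begin{cases}\big(\sup_J|\chi|+\sqrt R\,\operatorname{Lip}_J\chi\big)\|\sigma\|&\text{in general},\\ \operatorname{Lip}\chi\cdot\|\sigma\|&\text{if }\chi=0\text{ outside }(-1,1).\end{cases}\tag{7}$$

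The constants in (6) and in the second line of (7) do not depend on $R$. This will allow us to choose $R$ last.

#### 2.2.2. *From quadratic problems to recourse costs*

Let $\rho=(\rho_0,\dots,\rho_N)$ be a family of finite nonnegative measures on $J$, and put $\bar\rho=\sum_i\rho_i$. A *quadratic expression* is a finite sum

$$Q_x(\rho)=\sum_{i,j,T,T'}\gamma_{ijTT'}(x)\,\langle T\rho_i,T'\rho_j\rangle,\tag{8}$$

where $T,T'$ are substitutions and the coefficients are rational affine functions of $x$, of arbitrary sign.

**Lemma 2.6:** *Fix $\Omega$ and $\mathcal Y_0$. Let $Q$ be a quadratic expression, and let $\ell(\rho)\in\mathbb R^2$ be a rational affine function of the masses $\rho_i(J)$. In polynomial time one can compute a recourse cost and rationals $R\ge1$, $\Lambda>0$ such that the following hold for all $(x,y)\in\mathcal X\times\mathcal Y_0$.*

*(i) $U(x,y)-\Lambda y_2\ge-Q_x(\rho)$ whenever all $\rho_i$ are symmetric, $\bar\rho=\lambda$ and $\ell(\rho)=y$.*

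*(ii) $U(x,y)-\Lambda y_2\le-\inf_\rho\{Q_x(\rho)+\|\bar\rho-\lambda\|^2+|\ell(\rho)-y|^2\}$.*

*The statement also holds with the symmetry requirement and both references to $\ell$ deleted.*

**Proof:** *Step 1: coordinates.* Choose finitely many rational points $c_i\in\operatorname{int}\Omega$, indexed by a set $\mathcal B$ disjoint from $\{0,\dots,N\}$, such that $\mathcal Y_0\subset\operatorname{int}\operatorname{conv}\{(c_i,c_i^2):i\in\mathcal B\}$. Choose a nondegenerate compact rational interval $\Omega_0\subset\Omega$ avoiding them. For a small rational $\eta>0$, every measure of mass $\eta$ on $\Omega_0$ can be completed, by atoms at these points, to a distribution with any prescribed moments $y\in\mathcal Y_0$.

Place $c_0,\dots,c_N$ at equally spaced rational points of $\operatorname{int}\Omega_0$. Let $2d_0$ be the least distance between any two of the points $c_i$.

Let $\varepsilon\in(0,1]$ be a rational number to be fixed below. For $z\in\mathbb R$ let $c_\iota$ be the nearest of these points, with ties broken by a fixed rule. Write $z=c_\iota+\varepsilon s$, and let $\bar s$ be $s$ clipped to $J$. Under a distribution $P$, the quantities $\iota,s,\bar s$ are random variables. Define

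$$p_i=P(\iota=i),\qquad\rho_i=\eta^{-1}P(\iota=i,\ \bar s\in\cdot\,)\quad(0\le i\le N),\qquad\hat y=\sum_ip_i\,(c_i,c_i^2)+(0,\eta\varepsilon^2/3).$$

*Step 2: making the coefficients nonnegative.* Take each substitution occurring in $Q$, and also $t\mapsto-t$. Complete it to a collection of at most three substitutions whose images tile $I$. Over each collection, $\sum|\alpha_T|=1$ and $\sum|\alpha_T|\,T\lambda=\lambda$. If there are $k$ collections, sum over all of them and put

$$W=(2k+1)\,\mathrm{Id}+\sum|\alpha_T|\,T=:\sum_T\beta_TT.$$

Then $\beta_T>0$ and $W\lambda=\beta\lambda$ with $\beta=3k+1$. By (6), $\|W\sigma\|\ge\|\sigma\|$. Consider

$$\mathcal E=Q_x(\rho)+\sum_{i=0}^N\|\rho_i-\check\rho_i\|^2+\Gamma\|W(\bar\rho-\lambda)\|^2+2|\hat y-\ell(\rho)|^2.\tag{9}$$

The third term adds $\Gamma\beta_T\beta_{T'}$ to the coefficient of every $\langle T\rho_i,T'\rho_j\rangle$. Fix a rational $\Gamma\ge2$ so large that all resulting coefficients $\gamma'_{ijTT'}(x)$ are nonnegative on $\mathcal X$. Then

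$$-\mathcal E=-\sum\gamma'_{ijTT'}(x)\langle T\rho_i,T'\rho_j\rangle+2\Gamma\beta\sum_{i,T}\beta_T\langle T\rho_i,\lambda\rangle-\sum_{i,j}k_{ij}\,p_ip_j.$$

The last sum is $\Gamma\beta^2\|\lambda\|^2+2|\hat y-\ell(\rho)|^2$, written as a quadratic form by means of $\sum p_i=1$. As $\|\lambda\|^2=2R-2/3$, the $k_{ij}$ are rational. For fixed $R$ they are bounded uniformly in $\varepsilon$.

*Step 3: the kernel.* We have $\langle\delta_t,\lambda\rangle\ge2R-(1+t^2)/2$, with equality for $t\in I$. For $0\le i\le N$ put

$$h_i(s)=\eta^{-1}\Gamma\beta\sum_T\beta_T\Big(2R-\frac{1+(Ts)^2}{2}\Big).$$

This is $-\kappa s^2$ plus an affine function, with the same $\kappa>0$ for all $i$. For $i\in\mathcal B$ put $h_i(s)=-\kappa s^2$. Define

$$G_{ij}(x;s,t)=\eta^{-2}\sum_{T,T'}\gamma'_{ijTT'}(x)\big(|Ts-T't|-2R\big)+h_i(s)+h_j(t)-k_{ij},$$

omitting the sum if $i$ or $j$ belongs to $\mathcal B$. With primes denoting an independent copy,

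$$E\,G_{\iota\iota'}(x;\bar s,\bar s')\le-\mathcal E-2\kappa E[\bar s^2;\iota\in\mathcal B],\tag{10}$$

and equality holds if all $\rho_i$ are supported in $I$.

The function $G_{ij}+\kappa(s^2+t^2)$ is convex and piecewise linear in $(s,t)$. Its Lipschitz constant in each variable is bounded by an integer $L$ independent of $i,j,x,R,\varepsilon$. Fix $R=\max\{1,L/(2\kappa)\}$. Then

$$G_{ij}(x;s,t)\le G_{ij}(x;\bar s,\bar t)-\kappa(s-\bar s)^2-\kappa(t-\bar t)^2.\tag{11}$$

Let $G^*$ bound all $|G_{ij}|$ on $\mathcal X\times J^2$, uniformly in $\varepsilon$. Require

$$d_0/\varepsilon>R,\qquad\kappa(d_0/\varepsilon-R)^2>4G^*,\qquad c_i+\varepsilon I\subset\Omega_0\quad(0\le i\le N).$$

Set $\Lambda=2\kappa/\varepsilon^2$ and

$$f(x,z,z')=\max_{i,j}G_{ij}\Big(x;\frac{z-c_i}\varepsilon,\frac{z'-c_j}\varepsilon\Big)+\frac\Lambda2(z^2+z'^2).$$

The quadratic terms cancel for each pair $(i,j)$. What remains is an affine function plus a sum of terms $\eta^{-2}\gamma'(x)\,|\text{affine function of }(z,z')|$ with $\gamma'(x)\ge0$. Such a sum is the maximum of the functions obtained by fixing the signs as on a cell of the corresponding line arrangement. There are polynomially many cells. Hence $f$ has the form (3).

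Suppose $(i,j)$ is not the pair $(\iota,\iota')$ of indices nearest to $(z,z')$. Then one argument of $G_{ij}$ has absolute value at least $d_0/\varepsilon$, so half of the penalty in (11) exceeds $2G^*$. The other half is at least half of the penalty for the nearest pair. Consequently

$$f(x,z,z')-\frac\Lambda2(z^2+z'^2)\le G_{\iota\iota'}(x;\bar s,\bar s')-\frac\kappa2\big[(s-\bar s)^2+(s'-\bar s')^2\big],\tag{12}$$

with equality if $|s|,|s'|\le1$.

*Step 4: proof of (i).* Transfer $\eta\rho_i$ to $c_i+\varepsilon I$ by $t\mapsto c_i+\varepsilon t$. Complete the result to $P\in\mathcal P_y$ by atoms at $c_i$, $i\in\mathcal B$. Symmetry and $\bar\rho=\lambda$ give $\hat y=y$, so $\mathcal E=Q_x(\rho)$. Equality holds in (10) and (12). Thus $F(x,P)-\Lambda y_2=-Q_x(\rho)$.

*Step 5: proof of (ii).* For any $P\in\mathcal P_y$, (9), (10) and (12) give

$$F(x,P)-\Lambda y_2\le-Q_x(\rho)-\|\bar\rho-\lambda\|^2-2|\hat y-\ell(\rho)|^2-\Delta,$$

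where

$$\Delta=\sum_i\|\rho_i-\check\rho_i\|^2+\|\bar\rho-\lambda\|^2+2\kappa E[\bar s^2;\iota\in\mathcal B]+\kappa E(s-\bar s)^2.$$

Since $|\ell-y|^2\le2|\hat y-\ell|^2+2|y-\hat y|^2$, it suffices to arrange that $2|y-\hat y|^2\le\Delta$. We have

$$y-\hat y=\big(\varepsilon Es,\ \ 2\varepsilon E[c_\iota s]+\varepsilon^2(Es^2-\eta/3)\big).$$

For $0\le i\le N$ we have $E[\bar s;\iota=i]=\frac\eta2\int t\,d(\rho_i-\check\rho_i)$. Also

$$Es^2-\eta/3=E(s-\bar s)^2+2R\,E|s-\bar s|+E[\bar s^2;\iota\in\mathcal B]+\eta\int t^2\,d(\bar\rho-\lambda).$$

By (7) and the Cauchy–Schwarz inequality, $|y-\hat y|\le\varepsilon C_1(\sqrt\Delta+\Delta)$. Boundedness of $\mathcal Y_0$ gives $|y-\hat y|\le C_2$. Both constants are independent of $\varepsilon$ and $P$. The required inequality is immediate if $\Delta\ge2C_2^2$. Otherwise it follows once we also require $\varepsilon C_1(1+2C_2)\le1/2$.

All constants can be chosen rational, of polynomial bit length, by the explicit conditions above. For the last assertion of the lemma, delete the second and fourth terms of (9). The comparison of $y$ with $\hat y$ is then unnecessary. □

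#### 2.2.3. *Proof of Theorem 2.4*

*Step 1: two polynomials.* Put $\xi(y)=(y_1,y_2,|y|^2)$ and choose an integer $B\ge1$ bounding $|y|^2$ on $\mathcal Y_0$. A *test* is an affine function $a(x,\xi)$ on $\mathbb R^n\times\mathbb R^3$ with integer coefficients, the coefficient of $\xi_3$ being nonnegative. It is *valid* if $a(x,\xi(y))>1$ on $\mathcal G$.

A test is valid exactly when the compact set $\{(x,y)\in\mathcal X\times\mathcal Y_0:a(x,\xi(y))\le1\}$ is covered by finitely many of the removed boxes. By Tarski's theorem, an algorithm lists the valid tests.

Every point $(x^\circ,y^\circ)\notin\mathcal G$ makes some valid test negative. To see this, take an affine function $b(x)$ that is negative at $x^\circ$ and positive on the section of $\mathcal G$ at $y^\circ$. By compactness, $b(x)+c|y-y^\circ|^2$ is positive on $\mathcal G$ for large $c>0$. This function is affine in $(x,\xi(y))$. Perturb its coefficients to rationals and multiply by a suitable large integer.

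Encode the coefficient of $\xi_3$ by a nonnegative integer, and every other coefficient by a difference of two. The Davis–Putnam–Robinson–Matiyasevich theorem gives an integer polynomial $D(m)$, $m\in\mathbb N^d$, such that the valid tests are exactly the tests $a_m$ encoded by the initial coordinates of its zeros. Write $|m|=\sum_km_k$. The absolute values of the coefficients of $a_m$ sum to at most $|m|$. Define

$$p(m;x,\xi)=a_m(x,\xi)+D(m)^2(B|m|+1).$$

Then

$$\begin{aligned}(x,y)\in\mathcal G&\ \Longrightarrow\ p(m;x,\xi(y))\ge1\ \text{ for all }m,\\(x,y)\notin\mathcal G&\ \Longrightarrow\ p(m;x,\xi(y))<0\ \text{ for some }m.\end{aligned}\tag{13}$$

A second polynomial will enforce $\xi_3\ge\xi_1^2+\xi_2^2$. Note that $d\ge5$, put $z(m)=(m_2-m_3,\,m_4-m_5)$, and define

$$q(m;\xi)=m_1^2\xi_3-2m_1\,z(m)\cdot(\xi_1,\xi_2)+|z(m)|^2.$$

Thus $q(m;\xi(y))=|m_1y-z(m)|^2\ge0$.

Let $e_l(m)$ run through all monomials up to the larger of the degrees of $p$ and $q$ in $m$. With $\xi_0:=1$, write

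$$p=\sum_{j=0}^3\sum_lp_{jl}(x)\,\xi_j\,e_l(m),\qquad q=\sum_{j=0}^3\sum_lq_{jl}\,\xi_j\,e_l(m).$$

The functions $p_{jl}$ are affine. If $\mathbf 1_k$ is the $k$th unit vector, there are integers $A^k_{ll'}$ with $e_l(m+\mathbf 1_k)=\sum_{l'}A^k_{ll'}e_{l'}(m)$. Put $A=\sum_{k,l,l'}|A^k_{ll'}|$.

*Step 2: self-similar measures.* Divide $I$ into $K=2d+3$ equal intervals. Let $T_{-d-1},\dots,T_{d+1}$ be the increasing affine maps of $I$ onto them, in order. Put

$$S_k=\tfrac12(T_{k+1}+T_{-k-1})\quad(1\le k\le d),\qquad\Psi=2T_0-T_1-T_{-1},\qquad r=\frac1{2KA}.$$

The operators $S_k$, $\Psi$ and $T_0$ preserve symmetry of measures.

For a word $w$ in the letters $1,\dots,d$, let $S_w$ be the corresponding product of operators and $m(w)$ the vector of letter counts. Let $Z_\emptyset$ be the union of the three middle intervals, and put $Z_{kw}=T_{k+1}Z_w\cup T_{-k-1}Z_w$. The sets $Z_w$ are symmetric and have pairwise disjoint interiors. Both $S_w\Psi\lambda$ and $S_wT_0\lambda$ are supported in $Z_w$.

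For $\xi\in\mathbb R^3$ define

$$u^\xi_{jl}=\xi_j\sum_wr^{|w|}e_l(m(w))\,S_w\Psi\lambda,\qquad\tilde u^\xi_{jl}=\xi_j\sum_wr^{|w|}e_l(m(w))\,S_wT_0\lambda.\tag{14}$$

Since $|e_l(m(w))|\le A^{|w|}$, these measures have densities bounded by $2K|\xi_j|$ with respect to $\lambda$. Splitting off the first letter of $w$ shows that, for $\pi_j=\xi_j\lambda$, they solve

$$\begin{aligned}u_{jl}-e_l(0)\,\Psi\pi_j-r\sum_{k,l'}A^k_{ll'}S_ku_{jl'}&=0,\\ \tilde u_{jl}-e_l(0)\,T_0\pi_j-r\sum_{k,l'}A^k_{ll'}S_k\tilde u_{jl'}&=0.\end{aligned}\tag{15}$$

With $h=2/K$, the identity $|t+h|+|t-h|-2|t|=2(h-|t|)^+$ gives

$$\langle\delta_t,\Psi\lambda\rangle=\int2(h-|s-t|)^+\,(T_0\lambda)(ds).$$

By rescaling, $\varphi_w(t):=\langle\delta_t,S_w\Psi\lambda\rangle$ takes values in $[0,1]$. It vanishes outside $\operatorname{int}Z_w$ and is positive almost everywhere on $Z_w$. For $u^\xi(x):=\sum p_{jl}(x)u^\xi_{jl}$ we obtain

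$$\langle\delta_t,u^\xi(x)\rangle=\sum_wr^{|w|}\,p(m(w);x,\xi)\,\varphi_w(t),\tag{16}$$

with at most one nonzero term for each $t$.

*Step 3: the quadratic expression.* Introduce the signed unknown measures $\pi_1,\pi_2,\pi_3,u_{jl},\tilde u_{jl}$ and two nonnegative unknown measures $\tau,v$. Let $N$ be their total number. Let $S$ be the average of the two operators that map $I$ increasingly onto its halves. Add to (15) the equations

$$\pi_j-S\pi_j=0\quad(j=1,2,3),\qquad\tau-\sum_{j,l}q_{jl}\tilde u_{jl}=0.\tag{17}$$

For each $y\in\mathcal Y_0$, the choice $\xi=\xi(y)$, $\pi_j=\xi_j\lambda$ and (14) gives a symmetric solution of (15) and (17). In it $\tau\ge0$, because $q(m;\xi(y))\ge0$. We call it the *nominal solution*. Choose an integer $H$ bounding the absolute values of all its densities with respect to $\lambda$, uniformly in $y$.

Assign one of the measures $\rho_1,\dots,\rho_N$ to each unknown, as follows:

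- a signed unknown stands for $4NH\rho_i-H\bar\rho$;
- $\tau$ stands for $4NH\rho_{N-1}$;
- $v$ stands for $\rho_N$.

Put $\pi_0=\bar\rho$ and $\ell(\rho)=(\pi_1(J),\pi_2(J))$. Let $Q^0(\rho)$ be the sum of the squared norms of the left-hand sides of (15) and (17). Define

$$Q_x(\rho)=Q^0(\rho)+M\|v\|^2+\Big\langle v,\ \sum_{j,l}p_{jl}(x)\,u_{jl}\Big\rangle.$$

This has the form (8). The integer $M$ is fixed in Step 5, independently of $R$. Let $f$ and $\Lambda$ be given by Lemma 2.6.

*Step 4: lower bounds.* Take the nominal solution at $y$ and any symmetric $v$ with $0\le v\le\lambda/2$. The corresponding measures $\rho_1,\dots,\rho_{N-1}$ lie between $0$ and $\lambda/(2N)$. Hence $\rho_0:=\lambda-\sum_{i\ge1}\rho_i$ is nonnegative, and Lemma 2.6(i) applies.

The choice $v=0$ gives $U(x,y)\ge\Lambda y_2$.

If $(x,y)\notin\mathcal G$, use (13) to choose $w$ with $p(m(w);x,\xi(y))<0$, and take $v=\theta\lambda|_{Z_w}$. By (16), $Q_x(\rho)=c\theta^2-c'\theta$ with $c'>0$. Small $\theta>0$ gives $U(x,y)>\Lambda y_2$.

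*Step 5: the upper bound on $\mathcal G$.* Let $(x,y)\in\mathcal G$ and let $\rho$ be arbitrary. Put

$$\delta^2=Q^0(\rho)+\|\bar\rho-\lambda\|^2+|\ell(\rho)-y|^2,\quad\delta\ge0,\qquad\xi_j=\pi_j(J)\quad(j=1,2,3).$$

Below, $C$ denotes computable constants independent of $R,M,x,y,\rho$.

By (6), $S$ contracts measures of mass zero by the factor $2^{-1/2}$. As $S\lambda=\lambda$, we get $\|\pi_j-\xi_j\lambda\|\le4\delta$ for $j=1,2,3$. The same bound holds for $j=0$ by the definition of $\delta$.

Since $\sqrt2\,rA\le1/2$, the recursive part of (15) is a contraction in the maximum of the norms. Subtracting the equations satisfied by (14) gives

$$\|u_{jl}-u^\xi_{jl}\|\le C\delta,\qquad\Big\|\tau-\sum_wr^{|w|}q(m(w);\xi)\,S_wT_0\lambda\Big\|\le C\delta.\tag{18}$$

The measure $S_wT_0\lambda$ puts mass $2^{-|w|}$ uniformly on each of $2^{|w|}$ intervals of length $2K^{-|w|-1}$. Apply the second line of (7) to the tent function of slope one on one of these intervals. As $\tau\ge0$, (18) yields

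$$q(m;\xi)\ge-C(2K/r)^{|m|}\delta\qquad\text{for all }m.$$

For an integer $k\ge1$ choose $m$ with $m_1=k$, $|z(m)-ky|\le1$ and $|m|\le Ck$. Then

$$q(m;\xi)=k^2(\xi_3-|y|^2)+|ky-z(m)|^2-2k\,z(m)\cdot(\ell(\rho)-y).$$

It follows that

$$\xi_3\ge|y|^2-k^{-2}-C^k\delta\qquad\text{for every }k\ge1.\tag{19}$$

Now let $m$ be arbitrary and use (19) with $k=\lfloor\sqrt{|m|}\rfloor+1$. The coefficient of $\xi_3$ in $p$ lies in $[0,|m|]$. Hence (13) gives

$$p(m;x,\xi)\ge1-|m|\delta-|m|(k^{-2}+C^k\delta)\ge-|m|\big(1+C^{\sqrt{|m|}+1}\big)\delta.$$

The factor multiplying $\delta$ grows subexponentially in $|m|$, while $r\le1/2$. By (16), $\langle\delta_t,u^\xi(x)\rangle\ge-C\delta$ for all $t\in J$. Since $v\ge0$ and $v(J)\le\|v\|$, this and (18) imply

$$\Big\langle v,\ \sum p_{jl}(x)\,u_{jl}\Big\rangle\ge-C_*\delta\|v\|,$$

where $C_*$ is a constant of the same kind. Fix $M\ge C_*^2/4$. The quantity minimized in Lemma 2.6(ii) is then at least

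$$\delta^2+M\|v\|^2-C_*\delta\|v\|\ge0.$$

Thus $U(x,y)\le\Lambda y_2$ on $\mathcal G$, which completes the proof. □

## 3. Stability with respect to sample moments

Let the true distribution have moments $y\in\operatorname{int}\mathcal Y_0$. Let $y^\nu$ be the sample moments of $\nu$ i.i.d. observations. Choose $x^\nu\in\mathcal X^*(y^\nu)$, with an arbitrary choice when $y^\nu\notin\mathcal Y_0$.

Proposition 2.3 and the law of large numbers show that the consistency theorems of [4] remain true for (1). The estimated minimax bounds converge almost surely, and so does the distance of $x^\nu$ from $\mathcal X^*(y)$, with limit zero. Moreover,

$$U(x^\nu,y)-\min_xU(x,y)=O(|y^\nu-y|).$$

For the decisions themselves there is no general rate. The failure is not confined to exceptional moment values.

**Theorem 3.1:** *Under Assumption 2.1, let $n=1$ and let $\mathcal Y_0$ have nonempty interior. Let $(\varepsilon_\nu)$ be a computable nonincreasing sequence of positive rationals tending to zero. There is a recourse cost with a unique minimax solution $x^*(y)$ for all $y\in\mathcal Y_0$ such that, for every absolutely continuous true distribution with moments $y\in\operatorname{int}\mathcal Y_0$,*

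$$x^\nu\to x^*(y)\ \text{ a.s.},\qquad\text{but}\qquad\Pr\{|x^\nu-x^*(y)|>\varepsilon_\nu\}\to1.$$

**Proof:** Put $a_j=2^{-j^2}$. Compute increasing positive integers $b_j$ such that

$$a_jb_j\ge2\sum_{i<j}a_ib_i,\qquad\varepsilon_\nu\le a_{j+2}\ \text{ for }\nu\ge b_j.$$

The function $\phi(t)=\sum_{j\ge1}a_j\operatorname{dist}(b_jt,\mathbb Z)$, of Takagi–van der Waerden type, is computable and continuous, with values in $[0,1]$. Corollary 2.5 gives a cost with $\mathcal X^*(y)=\{\phi(y_1)\}$ on $\mathcal Y_0$. Almost sure convergence follows.

Let $b_{j-1}<\nu\le b_j$, so that $\varepsilon_\nu\le a_{j+1}$. On each interval of the grid $\mathbb Z/(2b_j)$, the $j$th partial sum of $\phi$ is monotone with absolute slope at least $a_jb_j/2$. The remainder of the series is at most $a_{j+1}$. Hence the set

$$\{t:|\phi(t)-\phi(y_1)|\le\varepsilon_\nu\}$$

occupies at most the fraction $16a_{j+1}/a_j$ of every grid interval. This fraction tends to zero, and the grid intervals have length at most $1/(2\nu)=o(\nu^{-1/2})$. Therefore the probability of the set under the normal law with mean $y_1$ and variance $(y_2-y_1^2)/\nu$ tends to zero.

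By Prokhorov's theorem [14], standardized sums of i.i.d. absolutely continuous variables with finite variance converge to the normal law in total variation. The probability that $y_1^\nu$ lies in the set thus tends to zero as well. Finally, $\Pr\{y^\nu\in\mathcal Y_0\}\to1$. □

For example, the error may exceed $1/\log\log\nu$ with probability tending to one. For the models of Remark 1, with unique solutions and a finite fourth moment, the rate is always polynomial.

## 4. Extensions to computational questions

Theorem 2.4 also applies to a robustified constraint $\sup_PF(x,P)\le c$, of the kind considered in [4, Section 4].

**Corollary 4.1:** *Fix $\Omega$ as in Assumption 2.1 and a rational $y\in\operatorname{int}\mathcal Y$, and let $n=1$.*

*(i) No algorithm decides, given a recourse cost and a rational $c$, whether $U(0,y)\le c$.*

*(ii) No algorithm returns, for every recourse cost, a rational number at distance less than 1 from $\mathcal X^*(y)$.*

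**Proof:** Take $\mathcal Y_0=\{y\}$ and consider a given Turing machine.

For (i), let $\mathcal G$ be empty if the machine halts, and $\mathcal X\times\{y\}$ otherwise. Put $c=\Lambda y_2$. A decision procedure would solve the halting problem.

For (ii), let the section of $\mathcal G$ be $\{1\}$ if the machine halts with output 0, $\{-1\}$ if it halts with output 1, and $\mathcal X$ otherwise. The sign of the returned number would separate two recursively inseparable sets.

In both cases the boxes describing $\mathcal G$ are listed by running the machine. □

The minimax *bound* can be approximated, as the proof of Proposition 2.3 shows. The next result determines how hard this is when the data are coded in binary.

**Theorem 4.2:** *Let $\Omega=\mathbb R$ and $y=(0,1)$, and consider recourse costs not depending on $x$. The promise problem of distinguishing $U\ge0$ from $U\le-1$ is NEXP-complete. In particular, it has no polynomial-time algorithm.*

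**Proof:** *Membership.* Let $L$ bound the Lipschitz constant of $f$ in each variable, and take an integer $k>16L$. Consider distributions $P'$ on $\{j/k:|j|\le k^2\}$ with probabilities in $k^{-4}\mathbb Z$, second moment at most 1, and mean at most $4/k$ in absolute value.

Given $P\in\mathcal P_y$, replace $\omega$ by $[\omega]_k$, round the probabilities down, and put the remaining mass at zero. The expected displacement is at most $4/k$. This produces such a $P'$ with $F(P')\ge F(P)-8L/k$.

Conversely, centre any such $P'$ and add independent centred noise to make the variance 1. Jensen's inequality gives $U\ge F(P')-8L/k$. It therefore suffices to guess $P'$ and check that $F(P')>-1/2$, which takes exponential time.

*Hardness.* The following tiling problem is NEXP-complete [12, Chapter 20]. Its input consists of tiles $1,\dots,N$, horizontal and vertical compatibility relations, and an integer $K$ in binary. The question is whether the $K\times K$ square has a compatible tiling with tile 1 at the origin. After adding a duplicate of tile 1, we may assume that a solvable instance has a tiling using tile 1 only at the origin.

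Put $h=1/(40K^2)$, $a=10h$, $b=2Ka$, and $t_{ij}=ia+jb$ for $0\le i,j<K$. Let $\lambda_{ij}$ be the restriction of $\lambda$ to $[t_{ij}-h,t_{ij}+h]$. Use the substitutions $Tt=ht$ and $V_ct=(t+c)/2$, and set

$$\mathcal D_k=V_0-V_{ka}-V_{kb}+V_{ka+kb}.$$

Then $\lambda_{00}=hT\lambda$, and telescoping gives $\mathcal D_1\sum\lambda_{ij}=h\mathcal D_KT\lambda$. Define

$$\Pi_c(\sigma,\sigma')=\langle(2V_c-V_{c+5h}-V_{c-5h})\sigma,V_0\sigma'\rangle=\iint(5h-|s+c-t|)^+\sigma(ds)\,\sigma'(dt).$$

With $\tau=\sum_{l=1}^N\rho_l$, let

$$Q(\rho)=\|\mathcal D_1\tau-h\mathcal D_KT\bar\rho\|^2+\|\rho_1-hT\bar\rho\|^2+\sum\Pi_a(\rho_l,\rho_{l'})+\sum\Pi_b(\rho_l,\rho_{l'}).$$

The two sums run over the horizontally and the vertically incompatible pairs, respectively. Every term is nonnegative. Apply the last version of Lemma 2.6.

Suppose a tiling exists. Let $\rho_l$ be the sum of the $\lambda_{ij}$ over the positions of tile $l$, and let $\rho_0$ be the rest of $\lambda$. The kernels of $\Pi_a$ and $\Pi_b$ connect only horizontal and vertical neighbours, respectively. Hence $Q(\rho)=0$ and $U=\Lambda$.

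Conversely, suppose that $Q(\rho)+\|\bar\rho-\lambda\|^2\le\zeta^2$ for some $\rho$. Put

$$g_{ij}(t)=(2h-|t-t_{ij}|)^+,\qquad\chi(t)=\sum_{k,k'\ge0}g_{ij}(2t+ka+k'b).$$

Then $\int\chi\,d(\mathcal D_1\sigma)=\int g_{ij}\,d\sigma$. At most $(1+(2R+2)/a)^2$ terms of $\chi$ are nonzero somewhere on $J$. Since $\int g_{ij}\,d\lambda_{ij}\ge h^2$, (6) and (7) give

$$\int g_{ij}\,d\tau\ge h^2-C\zeta,\qquad\int g_{00}\,d\rho_1\ge h^2-C\zeta,$$

where $C$ is an explicit integer of polynomial bit length.

Choose a rational $\zeta>0$ of polynomial bit length with $C\zeta\le h^2/2$ and $\zeta^2<h^3/(4N)^2$. For every position, some tile measure then gives mass at least $h/(4N)$ to $[t_{ij}-2h,t_{ij}+2h]$. Select such a tile, taking tile 1 at the origin. An incompatible neighbouring pair would contribute at least $h^3/(4N)^2$ to $Q$. Thus the selected tiles form a tiling.

If there is no tiling, it follows that $U\le\Lambda-\zeta^2$. The cost $(f-\Lambda)/\zeta^2$ completes the reduction. The last assertion follows from the time hierarchy theorem. □

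If $\omega,\omega'$ may have different distributions, the same problem is solvable in polynomial time. Remark 1 reduces it to a decision problem over the reals in a fixed number of variables [1].

## 5. Conclusions

For two i.i.d. coefficients with prescribed first and second moments, the question raised in [4] has a precise answer. Continuity of the bounds, upper semicontinuity of the solutions and consistency do not need convexity in $P$. No further stability of the solutions follows from linear recourse, compact support, interior moment values or uniqueness, because every effectively closed mapping with nonempty convex values occurs. Nor can there be a general exact finite-dimensional semialgebraic reformulation.

The costs constructed here are artificial. They have large coefficients, and the gaps in the objective may be very small. The results therefore do not preclude finding decisions with nearly optimal objective value, and they leave room for rates and explicit formulas for particular costs. Such results must use more structure than the general form (3) provides.

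## References

[1] S. Basu, R. Pollack, and M.-F. Roy, *Algorithms in Real Algebraic Geometry*, 2nd ed., Springer, Berlin, 2006.

[2] D. Bertsimas, X. V. Doan, K. Natarajan, and C.-P. Teo, *Models for minimax stochastic linear optimization problems with risk aversion*, Math. Oper. Res. 35 (2010), pp. 580–602.

[3] K. Culik II and J. Karhumäki, *Finite automata computing real functions*, SIAM J. Comput. 23 (1994), pp. 789–814.

[4] J. Dupačová, *Uncertainties in minimax stochastic programs*, Optimization 60 (2011), pp. 1235–1250.

[5] H. Hatami and S. Norine, *Undecidability of linear inequalities in graph homomorphism densities*, J. Amer. Math. Soc. 24 (2011), pp. 547–565.

[6] W. Hoeffding, *The extrema of the expected value of a function of independent random variables*, Ann. Math. Statist. 26 (1955), pp. 268–275.

[7] W. Hoeffding and S. S. Shrikhande, *Bounds for the distribution function of a sum of independent, identically distributed random variables*, Ann. Math. Statist. 26 (1955), pp. 439–449.

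[8] A. Kharitenko, M. Fochesato, A. Tsiamis, N. Schmid, and J. Lygeros, *Distributionally robust optimization over Wasserstein balls with i.i.d. structure*, arXiv:2503.23543.

[9] I. Klep, V. Magron, and J. Volčič, *Sums of squares certificates for polynomial moment inequalities*, arXiv:2306.05761.

[10] Z. Li, Y. Peng, H. Shao, and C.-P. Teo, *The geometry of worst-case distributions: Distorted utilities under moment ambiguity*, arXiv:2606.24294.

[11] Yu. V. Matiyasevich, *Hilbert's Tenth Problem*, MIT Press, Cambridge, MA, 1993.

[12] C. H. Papadimitriou, *Computational Complexity*, Addison-Wesley, Reading, MA, 1994.

[13] R. L. Plackett, *Limits of the ratio of mean range to standard deviation*, Biometrika 34 (1947), pp. 120–122.

[14] Yu. V. Prokhorov, *A local theorem for densities* (in Russian), Dokl. Akad. Nauk SSSR 83 (1952), pp. 797–800.

[15] A. Salomaa and M. Soittola, *Automata-Theoretic Aspects of Formal Power Series*, Springer, New York, 1978.

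[16] H. Scarf, *A min-max solution of an inventory problem*, in *Studies in the Mathematical Theory of Inventory and Production*, K. J. Arrow, S. Karlin, and H. Scarf, eds., Stanford University Press, 1958, pp. 201–209.

[17] K. Schmüdgen, *Ten lectures on the moment problem*, arXiv:2008.12698.

[18] H. Sun and H. Xu, *Convergence analysis for distributionally robust optimization and equilibrium problems*, Math. Oper. Res. 41 (2016), pp. 377–401.

[19] G. J. Székely and M. L. Rizzo, *Energy statistics: A class of statistics based on distances*, J. Statist. Plann. Inference 143 (2013), pp. 1249–1272.

[20] J. Zhang, H. Xu, and L. Zhang, *Quantitative stability analysis for distributionally robust optimization with moment constraints*, SIAM J. Optim. 26 (2016), pp. 1855–1882.
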